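# Narrow Adder Neural Networks: Dimension-Free Width for $L^2$ Approximation of Lipschitz Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Adder networks (AdderNets) save multiplications by replacing inner products with $\ell_1$ distances. On $d$ inputs they are universal at width $2(d+5)$, the same order as traditional networks. We show that the two models differ sharply once the accuracy is fixed. Consider Euclidean 1-Lipschitz functions on the unit cube, with error measured in $L^2$ of the uniform distribution, and allow arbitrary depth and real weights. The least AdderNet width that reaches accuracy $\epsilon\le1$ in *every* dimension is $1/(\sqrt3\,\epsilon)$, up to three neurons. In dimension $d$ it is $\Theta(\min\{d,1/\epsilon\})$. For each fixed width of at least ten, our construction has depth polynomial in $d$. Traditional networks need width above $d/100$ for any accuracy below $1/10$. The effect is also absent from $\ell_p$-AdderNets with $1<p\le2$: at fixed width, they asymptotically do no better than the zero function on an explicit target. Finally, representing all functions of $32\times32$ eight-bit color images takes an AdderNet width of exactly 255.

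**Index Terms:** Adder networks, minimum width, approximation theory, quantization, lower bounds.

## 1 Introduction

Multiplications account for much of the energy that a deep network consumes. AdderNets [1] avoid most of them by letting each neuron measure the $\ell_1$ distance between its input and a template. It is natural to ask how this change affects what a network of a given size can compute.

Chen et al. [2] proved that deep AdderNets of width $2(d+5)$ are dense in $L^1$ on compact subsets of $\mathbb R^d$. Since traditional networks also need width of order $d$, they concluded that the two models have similar approximation capacity. A width proportional to $d$ does look unavoidable, as a narrower first layer must discard information about the input.

However, the two models discard different information. An affine layer with $m\ll d$ neurons reveals almost nothing about a typical coordinate. In this paper, we show that an adder layer with $m$ neurons can record *every* coordinate to $\lfloor m/2\rfloor+1$ levels, outside a set of arbitrarily small measure. We also show that in high dimension it can do essentially no better. This determines the width needed to approximate all 1-Lipschitz functions on the unit cube to $L^2$ accuracy $\epsilon\le 1$:

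| Model | Width needed |
|---|---|
| AdderNet, bound of [2] | at most $2(d+5)$ |
| AdderNet, dimension $d$ | $\Theta(\min\{d,1/\epsilon\})$ |
| AdderNet, all dimensions at once | within 3 of $1/(\sqrt3\,\epsilon)$ |
| Traditional network, any activation | above $d/100$, if $\epsilon<1/10$ |
| $\ell_p$-AdderNet, fixed $1<p\le2$ | unbounded in $d$, if $\epsilon<1/\sqrt{24}$ |

For example, let $d=224\cdot224\cdot3$ and $\epsilon=0.01$. The bound of [2] is 301,066, while width 58 suffices. The hard target in these lower bounds is a normalized inner product, the very operation that AdderNets remove. Our results concern expressive power in exact arithmetic and make no claim about training.

Section 2 reviews earlier work. Section 3 states the main theorem and constructs narrow AdderNets. Section 4 proves the matching lower bound. Section 5 treats $\ell_p$-AdderNets, Section 6 treats digital images, and Section 7 concludes.

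## 2 Related Works

The minimum width of traditional networks has been studied closely. Lu et al. [3] showed that ReLU networks of width $d+4$ are universal in $L^1$. Hanin and Sellke [4] found the exact width $d+1$ for uniform approximation. Park et al. [5] obtained $d+1$ for $L^p(\mathbb R^d)$, and Kim et al. [6] obtained $\max\{d,2\}$ for $L^p$ on a cube. Cai [7] observed that width $d$ is necessary for every activation. The closest result for AdderNets is Theorem 6 of [2], quoted above.

Packing many coordinates into one number is a classical idea behind Kolmogorov superpositions. Schmidt-Hieber [8] realized an additive digit code with ReLU layers of width $4d$. Park et al. [5] combined an encoder with a narrow memorizer, and Vardi et al. [9] used an encoding to simulate wide networks at width $d+2$. Our decoders follow this tradition, using the register model of Kidger and Lyons [10] and the bit extraction of Bartlett et al. [11].

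On the information side, Wu and Verdú [12] showed that linear encoders cannot compress absolutely continuous sources almost losslessly. Lemma 6 is a simple lossy statement in that spirit. We also use the information inequality of Russo and Zou [13], the $h^2/12$ law of scalar quantization [14], and the Efron–Stein decomposition [15].

All the network constructions above begin with at least $d$ neurons. To our knowledge, neither the dimension-free width of AdderNets nor its sharp constant was known.

## 3 Narrow Adder Networks

Let $\Omega=[-\frac12,\frac12]^d$. We write $\|\cdot\|$ for the norm of $L^2(\Omega)$, $|\cdot|$ for the Euclidean norm, and $t_+=\max\{t,0\}$. Logarithms are natural.

### 3.1 Width at a Given Accuracy

**Definition 1.** An *adder layer* with $m$ neurons is a map
$$L(x)_i=a_i\|x-W_i\|_1+b_i,\qquad i=1,\dots,m,$$
with real scales $a_i$, biases $b_i$ and templates $W_i=(W_{ij})_j$.

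**Definition 2.** An *AdderNet* is a composition of adder layers, with ReLU between consecutive layers and a scalar output. Its *width* is the largest number of neurons in a layer. The input is not counted.

These definitions are those of [2].

**Definition 3.** Let
$$\mathcal E(m,d)=\sup_f\inf_A\|f-A\|,$$
where $f:\Omega\to\mathbb R$ is 1-Lipschitz for $|\cdot|$ and $A$ is an AdderNet of width at most $m$. Let $m^*(\epsilon,d)$ be the least $m\ge1$ with $\mathcal E(m,d)\le\epsilon$.

**Theorem 1 (Minimum Width at a Given Accuracy).** *For $0<\epsilon\le1$,*
$$\Big|\sup_d m^*(\epsilon,d)-\frac1{\sqrt3\,\epsilon}\Big|\le3 .$$
*Moreover, $m^*(\epsilon,d)=\Theta(\min\{d,1/\epsilon\})$ with absolute constants.*

We prove the upper bound next and complete the proof in Section 4.3.

### 3.2 Approximation by Narrow AdderNets

**Theorem 2 (Dimension-Free Approximation).** *Let $m\ge2$, $d\ge1$, $\eta>0$, and let $f:\Omega\to\mathbb R$ be 1-Lipschitz. There is an AdderNet $A$ of width at most $m$ with*
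$$\|f-A\|\le\frac1{\sqrt{12}\,\lfloor m/2\rfloor}+\eta .$$
*If $m\ge10$, its depth can be taken to be $O((md)^{m^2})$, with an absolute constant.*

We use two observations from [2], valid on bounded sets. A neuron whose template entries lie outside the range of its inputs can compute $a\sum_j\pm x_j+b$ with any prescribed signs. Also, a ReLU can be disabled by adding a large constant to the bias and to the corresponding template entries of the next layer.

Consequently, a *one-kink map* $t\mapsto\alpha t+\alpha'|t-t_0|+\alpha''$ is computed by a layer of width two followed by a layer of width one. Two such maps clip a number to an interval.

**Lemma 3.**

(a) *Every real function on a finite subset of $\mathbb R$ is computed by a composition of one-kink maps.*

(b) *Fix thresholds $t_1,\dots,t_r$ with $r\ge 1$, and define $rd$ bits by $\beta_\nu(x)=\mathbf 1\{x_j>t_i\}$, where $\nu=i+r(j-1)$. Every function $g$ of these bits is an $L^2(\Omega)$ limit of AdderNets of width $2r$.*

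(c) *If $g$ is a polynomial in these bits with $N\ge1$ monomials, it is an $L^2(\Omega)$ limit of AdderNets of width $\max\{2r,10\}$ and depth $O(Nrd)$.*

*Proof.* (a) Let the points be $c_1<\dots<c_N$, with target values $y_1,\dots,y_N$. Translate the points so that $c_N<c_{N+1}:=\min_l y_l$. The map
$$\phi_l(t)=t+\frac{y_l-c_l}{c_{l+1}-c_l}\,(c_{l+1}-t)_+$$
sends $c_l$ to $y_l$ and fixes $[c_{l+1},\infty)$ pointwise. Hence $\phi_N\circ\dots\circ\phi_1$ has the required values.

(b) For $\delta>0$, take the $2r$ templates $W^\pm_{ij}=t_i\pm\delta3^{-\nu}$. Suppose that $|x_j-t_i|\ge\delta$ for all $i,j$, which excludes measure at most $2rd\delta$. Then
$$\sum_{i=1}^r\big(\|x-W_i^-\|_1-\|x-W_i^+\|_1\big)=2\delta\sum_{\nu}3^{-\nu}(2\beta_\nu-1).$$
So one neuron in the second layer computes the code $c=\sum_\nu3^{-\nu}\beta_\nu$, which determines all the bits. Decode it by (a), clip to $[\min g,\max g]$, and let $\delta\to0$.

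(c) We use the same code and a different decoder. Keep five nonnegative registers $c,z,b,y,S$, each stored in two identical neurons. A neuron of the next layer can give the two copies equal or opposite signs. Thus one layer can replace each register by $(a\Sigma+a')_+$, where $\Sigma$ is any combination of registers with coefficients in $\{0,\pm1\}$.

Initialize $S$ to the sum $S_0$ of the absolute values of the coefficients of $g$. For each monomial $\alpha\prod_{\nu\in T}\beta_\nu$, set $z\leftarrow c$ and $y\leftarrow1$. Then, for $\nu=1,\dots,rd$, execute
$$z\leftarrow3z,\qquad b\leftarrow(2-2z)_+,\qquad b\leftarrow(1-b)_+,\qquad z\leftarrow (z-b)_+ ,$$
followed by $y\leftarrow(y+b-1)_+$ if $\nu\in T$. After the first instruction, $z\in[\beta_\nu,\beta_\nu+\frac12]$, so the next two give $b=\beta_\nu$. The loop therefore ends with $y=\prod_{\nu\in T}\beta_\nu$. Now execute $y\leftarrow|\alpha|y$ and $S\leftarrow (S+\operatorname{sgn}(\alpha)y)_+$.

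After all monomials, $S-S_0=g(x)$. Clip as before. ∎

*Proof of Theorem 2.* Let $\varphi$ be Lipschitz on $[a,b]$, with mean $\bar\varphi$. By Cauchy–Schwarz, $(\varphi(t)-\varphi(s))^2\le(t-s)\int_s^t\varphi'^2$. Hence
$$\int_a^b(\varphi-\bar\varphi)^2=\frac1{b-a}\iint_{s<t}(\varphi(t)-\varphi(s))^2\le\int_a^b\frac{(x-a)(b-x)}2\,\varphi'(x)^2\,dx. \tag{1}$$

Put $r=\lfloor m/2\rfloor$ and $t_i=-\frac12+(i-1+\omega)/r$ for $1\le i\le r$, with $\omega$ uniform on $(0,1)$. Let $P_j$ average in $x_j$ over the intervals cut out by these thresholds, and let $P=\prod_jP_j$.

Each interval lies in a cell of a randomly shifted grid of spacing $1/r$. So at each fixed $x$, the weight in (1) has expectation at most $1/(12r^2)$. The $P_j$ are commuting orthogonal projections, and therefore every Lipschitz $\varphi$ on $\Omega$ satisfies
$$\mathbb E_\omega\|\varphi-P\varphi\|^2\le\sum_j\mathbb E_\omega\|\varphi-P_j\varphi\|^2\le\frac{\|\nabla\varphi\|^2}{12r^2}. \tag{2}$$

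Let $E_j$ average over all of $x_j$, and decompose $f=\sum_{S\subseteq\{1,\dots,d\}}f_S$ with
$$f_S=\prod_{j\in S}(\mathrm{Id}-E_j)\prod_{j\notin S}E_j\,f .$$
The $f_S$ are orthogonal. For fixed $j$, the functions $\partial_jf_S$ with $S\ni j$ are orthogonal too, because $\partial_j$ commutes with $E_l$ for $l\ne j$. Thus $\sum_S\|\nabla f_S\|^2=\|\nabla f\|^2\le1$.

For $j\in S$, inequality (1) on the whole interval gives $\|f_S\|^2\le\frac18\|\partial_jf_S\|^2$. Hence
$$\|f_S\|^2\le\frac{\|\nabla f_S\|^2}{8|S|}\le\frac{\|\nabla f_S\|^2}{12r^2}\qquad\text{if }|S|>2r^2. \tag{3}$$

Set $g=\sum_{|S|\le2r^2}Pf_S$. Since $P$ commutes with every $E_j$, the contributions of different $S$ to $f-g$ are orthogonal. By (2) and (3), some $\omega$ gives $\|f-g\|^2\le1/(12r^2)$.

A function of the interval containing $x_j$ is affine in the $r$ bits of that coordinate. So $g$ is a polynomial of degree at most $2r^2$ in the bits, with at most $(rd+1)^{2r^2}$ monomials. Apply Lemma 3(b), or Lemma 3(c) when $m\ge10$. ∎

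The construction spends two neurons on each threshold. We now show that this factor of two is necessary.

## 4 Lower Bounds

Let $d\ge4$ and $n=\lfloor d/2\rfloor$. Split the first $2n$ coordinates into $u,v\in[-\frac12,\frac12]^n$, and define
$$F=\langle u,v\rangle,\qquad \rho=|(u,v)|,\qquad R^2=\frac n6+\sqrt{n\log n},\qquad f_d=\frac{F}{\max\{R,\rho\}} .$$
The function $f_d$ is 1-Lipschitz. Indeed, $|\nabla f_d|^2$ equals $\rho^2/R^2$ for $\rho<R$ and $1-3F^2/\rho^4$ for $\rho>R$.

Hoeffding's inequality gives $\mathbb P(\rho>R)\le n^{-16}$ for a uniform input. Since $|F|/R\le\sqrt n$ and $\|F\|^2=n/144$, we have
$$\|f_d-F/R\|\le n^{-7},\qquad \lim_{d\to\infty}\|f_d\|=\frac1{\sqrt{24}}. \tag{4}$$

**Theorem 4 (Limits of a Narrow First Layer).** *Let $A$ be any measurable function of the output of a layer $L$ with $m$ neurons, and let $k=\lfloor m/2\rfloor+1$.*

(a) *If $L$ is an adder layer, then, for an absolute constant $C$,*
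$$\|f_d-A\|\ge\frac{\sqrt{1-1/(2k^2)}}{\sqrt{12}\,k}\Big(1-C\,\frac{m\log d}{d}-C\sqrt{\frac{\log d}{d}}\Big).$$

(b) *If $L$ is an adder layer and $m\le d/100$, then $\|f_d-A\|\ge\frac1{10(m+1)}$.*

(c) *If $L$ is affine and $m\le d/100$, then $\|f_d-A\|\ge\frac1{10}$.*

### 4.1 From Approximation to Reconstruction

Let $U$ be uniform on $[-\frac12,\frac12]^n$. For a measurable map $Y$ on this cube, put
$$\hat U=\mathbb E[U\mid Y(U)],\qquad\Gamma=12\,\mathbb E[\hat U\hat U^{\top}],\qquad\Lambda(Y)=1-\tfrac1n\operatorname{tr}\Gamma^2 .$$
Since $0\preceq\Gamma\preceq\mathrm{Id}$, we have $\Lambda(Y)\ge1-\frac1n\operatorname{tr}\Gamma$.

**Lemma 5.** *Suppose that $\Lambda(Y),\Lambda(Y')\ge\lambda\ge0$. If $A$ is a measurable function of $Y(u)$, $Y'(v)$ and the unused coordinate (if any), then*
$$\|F-A\|\ge\frac{\sqrt{n\lambda}}{12},\qquad\|f_d-A\|\ge\frac{\sqrt{n\lambda}}{12R}-n^{-7}.$$

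*Proof.* Define $\hat V$ and $\Gamma'$ from $Y'$ in the same way. By independence, the conditional expectation of $F$ given the arguments of $A$ is $\langle\hat U,\hat V\rangle$. Its second moment is
$$\frac{\operatorname{tr}(\Gamma\Gamma')}{144}\le\frac{\operatorname{tr}\Gamma^2+\operatorname{tr}\Gamma'^2}{288}\le\frac{n(1-\lambda)}{144}.$$
Subtracting this from $\|F\|^2$ gives the first claim. Applying that claim to $RA$ and using (4) gives the second. ∎

Every first layer considered in this paper is a sum of functions of single coordinates. It therefore suffices to bound $\Lambda$ for a layer of the same type on $n$ inputs.

For a real random variable $\xi$, let
$$\kappa(\xi\mid Y)=\operatorname{Var}(\mathbb E[\xi\mid Y])/\operatorname{Var}\xi .$$
Write $I$ for mutual information and $h$ for differential entropy. If $\xi_1,\xi_2,\dots$ are independent, each a uniform sign or uniform on an interval, then
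$$\sum_j\kappa(\xi_j\mid Y)\le2\sum_jI(\xi_j;Y)\le2I(\xi;Y). \tag{5}$$
Indeed, such variables satisfy $\mathbb Ee^{t(\xi_j-\mathbb E\xi_j)}\le e^{t^2\operatorname{Var}(\xi_j)/2}$. By the variational formula for relative entropy, the conditional law $Q$ of $\xi_j$ given $Y$ obeys
$$(\mathbb E_Q\xi_j-\mathbb E\xi_j)^2\le2\operatorname{Var}(\xi_j)\,\mathrm{KL}(Q\,\|\,\mathrm{law}(\xi_j)).$$
Averaging gives the first inequality of (5), as in [13]. The second follows from independence.

**Lemma 6.** *If $U$ is uniform on a box and $S$ is a matrix of rank at most $m$, then $\sum_j\kappa(U_j\mid SU)\le5m$.*

*Proof.* We may assume that the box is $[-1,1]^n$ and that $S$ has full row rank. Write $U=\sum_{l\ge1}2^{-l}\sigma^l$ with independent uniform sign vectors $\sigma^l$. The tails $U^l=\sum_{i\ge1}2^{-i}\sigma^{l+i-1}$ have the law of $U$, and $U^l=(\sigma^l+U^{l+1})/2$.

The vector $SU$ is a function of $SU^l$ and the earlier signs, which are independent of $(\sigma^l,U^l)$. Hence
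$$I(\sigma^l;SU)\le I(\sigma^l;SU^l)=h(SU^l)-h(SU^{l+1}/2)\le m\log2 .$$
By (5), $\mathbb E\big|\mathbb E[\sigma^l\mid SU]\big|^2\le2m\log2$. The triangle inequality gives the same bound with $U$ in place of $\sigma^l$. Divide by $\operatorname{Var}U_j=1/3$ and use $6\log 2<5$. ∎

### 4.2 Counting the Readable Levels

We will reveal a box containing $U$ and measure what $Y$ adds to this information.

**Definition 4.** An *$s$-scan* examines $U_1,\dots,U_n$ in order. At step $j$ it partitions $[-\frac12,\frac12]$ into finitely many intervals and calls at most $s$ of them *regular*. These choices depend only on earlier outcomes. The outcome of the step is the interval $B_j$ containing $U_j$.

Given $B=\prod_jB_j$, the vector $U$ is uniform on $B$. Let $\kappa_B$ and $I_B$ refer to this conditional law. Put $\theta_j=1-\kappa_B(U_j\mid Y)$ if $B_j$ is regular, and $\theta_j=0$ otherwise. The *defect* of the scan is $\delta=\frac1n\sum_j(1-\mathbb E\theta_j)$.

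**Lemma 7.** *If $Y$ has an $s$-scan of defect $\delta$, where $s\ge1$, then $\Lambda(Y)\ge(2s^{-2}-s^{-4})(1-4\delta)$.*

*Proof.* Let $M=12\,\mathbb E\operatorname{Cov}(U\mid B,Y)$ and $\bar M=12\,\mathbb E\operatorname{Cov}(U\mid B)$. The matrix $\bar M$ is diagonal, with entries $\mathbb E|B_j|^2\le 1$, where $|B_j|$ denotes length.

The law of total covariance gives $0\preceq M\preceq\bar M$ and $0\preceq\Gamma\preceq\mathrm{Id}-M$. Hence $\operatorname{tr}M^2\le\operatorname{tr}(M\bar M)$ and $\operatorname{tr}\Gamma^2\le\operatorname{tr}[(\mathrm{Id}-M)^2]$, so
$$n\Lambda(Y)\ge\sum_jM_{jj}(2-\bar M_{jj}).$$

Put $b_j=\mathbb E[|B_j|^2\theta_j]$ and $\delta_j=1-\mathbb E\theta_j$. Then $M_{jj}\ge b_j$ and $\bar M_{jj}\le b_j+\delta_j$. The $j$-th summand is thus at least
$$b_j(2-b_j-\delta_j)\ge(1-\delta_j)\,b_j(2-b_j).$$

Given the earlier outcomes, each interval occurs with probability equal to its length. Therefore $\mathbb E[\theta_j/|B_j|]\le s$, and Hölder's inequality gives
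$$1-\delta_j=\mathbb E\big[(|B_j|^2\theta_j)^{1/3}(\theta_j/|B_j|)^{2/3}\big]\le b_j^{1/3}s^{2/3}.$$
So $b_j\ge(1-\delta_j)^3s^{-2}$. The function $b(2-b)$ is increasing and concave on $[0,1]$ and vanishes at $0$. The $j$-th summand is therefore at least $(1-\delta_j)^4(2s^{-2}-s^{-4})$. Finally, $(1-\delta_j)^4\ge1-4\delta_j$. ∎

The next lemma is the key step. Although $m$ templates cut each axis into as many as $m+1$ cells, a scan needs only about half that many regular intervals.

**Lemma 8.** *The map $Y(u)=(\|u-W_i\|_1)_{i\le m}$ has a $(\lfloor m/2\rfloor+1)$-scan of defect at most*
$$\frac mn\Big(1+2\log\big(n^2(m+1)\big)\Big).$$

*Proof.* Write $Y(u)=\sum_j\gamma_j(u_j)$ with $\gamma_j(t)=(|t-W_{ij}|)_{i\le m}$. The numbers $W_{ij}$ cut the $j$-th interval into at most $m+1$ *cells*. On each cell, $\gamma_j'$ is a constant vector in $\{\pm1\}^m$, which we call its *slope*.

The scan maintains a subspace of $\mathbb R^m$, starting from $V_0=\{0\}$. At step $j$, merge each maximal run of consecutive cells with slopes in $V_{j-1}$ into one regular interval. Leave the other cells as irregular intervals. Any two regular intervals are separated by an irregular cell, so there are at most $\lceil(m+1)/2\rceil=\lfloor m/2\rfloor+1$ of them. If $B_j$ is irregular, let $V_j$ be the span of $V_{j-1}$ and the slope of $B_j$. Otherwise let $V_j=V_{j-1}$.

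Fix an outcome $B$, and let $J$ be the set of indices with irregular outcomes. Their slopes form a basis of $V_n$, so $|J|\le m$. All slopes occurring in $B$ belong to $V_n$, so $Y(B)$ lies in a translate of $V_n$. Choose $|J|$ rows in which the basis has a nonzero determinant. The corresponding subvector $\tilde Y$ determines $Y$ on $B$.

Each entry of $\tilde Y$ ranges in an interval of length at most $n$, so $h(\tilde Y)\le m\log n$. Given $U_{J^c}$, the vector $\tilde Y$ is uniform on a parallelepiped. Its volume is at least $\prod_{j\in J}|B_j|$, because the determinant is a nonzero integer. Thus
$$I_B(U_{J^c};Y)\le m\log n+\sum_{j\in J}\log\frac1{|B_j|}\le m\log\frac n{\mu},$$
where $\mu$ is the least length among the $n$ cells containing $U_1,\dots,U_n$.

The reciprocal length of the cell containing $U_j$ has mean at most $m+1$. Hence $\mathbb E[1/\mu]\le n(m+1)$, and Jensen's inequality gives $\mathbb E\,I_B(U_{J^c};Y)\le m\log(n^2(m+1))$. By (5),
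$$\sum_j(1-\theta_j)\le|J|+2I_B(U_{J^c};Y).$$
Taking expectations finishes the proof. ∎

### 4.3 Proofs of the Width Bounds

*Proof of Theorem 4.* (a) We may assume that $m\le d$, since otherwise the bound is negative for large $C$. Lemmas 7 and 8 let us apply Lemma 5 with
$$\lambda=(2k^{-2}-k^{-4})\big(1-O(m\log d/d)\big)_+ .$$
We have $\sqrt n/(12R)=24^{-1/2}\big(1+6\sqrt{(\log n)/n}\big)^{-1/2}$. The term $n^{-7}$ is $O(k^{-1}\sqrt{(\log d)/d})$, and the claim follows.

(b) Here $n\ge50m$, which implies $12R/\sqrt n<9$. Use the $(m+1)$-scan in which every cell is regular. The map $Y$ is affine on each resulting box, so Lemma 6 bounds the defect by $5m/n\le0.1$. Lemma 7 gives
$$\Lambda(Y)\ge0.6\cdot1.75\,(m+1)^{-2}\ge(m+1)^{-2}.$$
By Lemma 5, the error is at least $\frac1{9(m+1)}-(50m)^{-7}\ge\frac1{10(m+1)}$.

(c) Lemma 6 gives $\operatorname{tr}\Gamma\le5m$, so $\Lambda(Y)\ge0.9$. The error is at least $\sqrt{0.9}/9-50^{-7}>1/10$. ∎

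*Proof of Theorem 1.* By Theorem 2, in every dimension,
$$m^*(\epsilon,d)\le2\Big\lceil\frac1{\sqrt{12}\,\epsilon}\Big\rceil<\frac1{\sqrt3\,\epsilon}+2 .$$
Conversely, suppose that $\mathcal E(m,d)\le\epsilon$ for all $d$. Let $d\to\infty$ in Theorem 4(a). Since $(1-\frac1{2k^2})(1+\frac1{2k})^2\ge1$ for $k\ge1$,
$$\epsilon\ge\frac1{\sqrt{12}\,(k+\frac12)}\ge\frac1{\sqrt3\,(m+3)} .$$
This proves the first assertion.

By [2, Theorem 6], AdderNets of width $2(d+5)$ are dense in $L^1(\Omega)$. Clipping to the range of $f$ turns $L^1$ approximation into $L^2$ approximation, so $m^*\le2(d+5)$. By Theorem 4(b), either $m^*>d/100$ or $m^*+1\ge1/(10\epsilon)$. The second assertion follows. ∎

**Other Lipschitz classes.** The approximation bound in [2] assumes a Lipschitz condition for the $\ell_1$ norm. A function with constant 1 in that sense is $\sqrt d$-Lipschitz in ours, and $2F$ is such a function. Theorem 2 and the proof of Theorem 4(b), with the first inequality of Lemma 5, show that this class needs width $\Theta(\min\{d,\sqrt d/\epsilon\})$ for $\epsilon\le1$.

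**Uniform error.** Theorem 2 has no analogue in the uniform norm. If $m<n$, the Borsuk–Ulam theorem gives $u$ with $|u|=\frac12$ and $Y(u)=Y(-u)$. The network then confuses $(u,u)$ with $(-u,u)$, where the 1-Lipschitz function $F/\rho$ takes the values $\pm1/\sqrt8$.

## 5 From $\ell_1$ to $\ell_p$

The training scheme of [2] passes through $\ell_p$-AdderNets, whose neurons compute $a_i\sum_j|x_j-W_{ij}|^p+b_i$. It uses $p=2$ as a stronger model that guides $p=1$. For narrow networks in high dimension, the advantage lies with $p=1$.

**Theorem 9 (No Dimension-Free Width for $p>1$).** *Fix $1<p\le2$ and $m\ge1$. With the infimum taken over $\ell_p$-AdderNets having at most $m$ first-layer neurons,*
$$\lim_{d\to\infty}\inf_A\|f_d-A\|=\lim_{d\to\infty}\|f_d\|=\frac1{\sqrt{24}} .$$

Lemma 3 relied on $|t+\delta|-|t-\delta|$, which is flat away from $0$ but takes two different values there. We first rule out such behavior for $p>1$, uniformly in the templates.

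**Lemma 10.** *Fix $1<p\le2$, $m\ge1$ and $0<\eta<1/(4m)$. There are $K,c>0$ with the following property. For $w\in\mathbb R^m$, let*
$$G=\{t\in[-\tfrac12,\tfrac12]:|t-w_i|\ge\eta\text{ for all }i\}.$$
*Let $g$ be a linear combination of $1$ and the functions $|t-w_i|^p$, and put $N(g)=\max_G|g'|$. Then:*

(i) *$|g(s)-g(t)|+|g''(t)|\le KN(g)$ for all $s,t\in G$;*

(ii) *the set $\{t\in G:|g'(t)|<cN(g)\}$ has measure at most $\eta$.*

*Proof.* Otherwise there are $w^\nu$ and nonconstant $g_\nu$ violating the statement with $K=\nu$ and $c=1/\nu$. Delete repeated centers and pass to a subsequence on which their number is constant and each center converges in $\mathbb R\cup\{\infty\}$. Let $O$ be $\mathbb R$ with the finite limits removed.

For $p<2$, group the centers by their limits and change basis within each group.

- For a group with finite limit $a$, take the successive divided differences of $w\mapsto|t-w|^p$ at its centers. They converge to nonzero multiples of $|t-a|^p(t-a)^{-l}$, for $l=0,1,\dots$.
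- For the group at infinity, write $|t-w|^p=|w|^p(1-t/w)^p$ and take divided differences in $1/w$. Include the constant function as the first node $1/w=0$. The first basis function is exactly $1$, and the others converge to $\binom pl(-t)^l$, for $l=1,2,\dots$.

By smoothness, these limits hold with all derivatives on compact subsets of $O$.

The limit functions are linearly independent on every interval in $O$. To see this, continue a linear relation analytically along a loop that winds around just one finite limit $a$. The terms belonging to $a$ are multiplied by $e^{2\pi ip}\ne1$, and the others are unchanged. So the coefficients belonging to each $a$ vanish, and then so do the polynomial coefficients. For $p=2$, we simply use the basis $1,t,t^2$.

Subtract a constant from $g_\nu$ and rescale it so that its remaining coefficients form a unit vector. Along a further subsequence, $g_\nu$ converges in the same sense to a function $g$ that is analytic on $O$ and nonconstant on every interval.

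For large $\nu$, the sets $G_\nu$ lie in one compact set $O'\subset O$, and they have measure at least $1/2$. Since $g'$ has finitely many zeros in $O'$, there is $c_0>0$ such that, for large $\nu$, we have $|g_\nu'|\ge c_0$ on $O'$ outside a set of measure at most $\eta$. In particular $N(g_\nu)\ge c_0$. Also $g_\nu,g_\nu',g_\nu''$ are uniformly bounded on $O'$. So (i) and (ii) hold with fixed constants, a contradiction. ∎

*Proof of Theorem 9.* Let $Y=\sum_{j\le n}\gamma_j(U_j)$, where $\gamma_j(t)=(|t-W_{ij}|^p)_{i\le m}$ and $n>m$. We will show that
$$\mathbb E\langle U,H(Y)\rangle\le o(n), \tag{6}$$
uniformly in $W$ and in continuous $H:\mathbb R^m\to[-\frac12,\frac12]^n$. Approximating $\hat U$ by such $H(Y)$ gives $\operatorname{tr}\Gamma=o(n)$. Lemma 5 and (4) then give the lower limit, and the zero network gives the upper limit.

The idea is to choose $m$ coordinates whose randomness masks the fine detail of all the others. Fix $\eta<1/(4m)$, and let $G_j$ be the set in Lemma 10 for the centers $W_{1j},\dots,W_{mj}$. That lemma applies to every linear functional of $\gamma_j$.

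*Step 1: choosing the coordinates.* Maximize $|\det(\gamma_j'(x_j))_{j\in J}|$ over all $m$-element sets $J$ and all $x_j\in G_j$. The maximum is positive for a dense set of $W$. Indeed, fix points $x_j$ at distance more than $\eta$ from the centers. Each matrix entry is then a continuous, strictly monotone function of its own $W_{ij}$, so a small perturbation makes the matrix invertible. Since the left side of (6) is continuous in $W$, we may assume that the maximum is positive.

Relabel and rescale $Y$ so that the maximum is 1, attained at $J=\{1,\dots,m\}$ and a point $x^*$. Put $\mathcal G=G_1\times\dots\times G_m$ and $\Phi(x)=\sum_{j\le m}\gamma_j(x_j)$. Let $D(x)$ be the Jacobian determinant of $\Phi$, and let $D_i(x;z)$ be that determinant with column $i$ replaced by $z$. Then
$$\|z\|_*=\max_{i\le m}\max_{x\in\mathcal G}|D_i(x;z)|$$
is a norm on $\mathbb R^m$. By maximality, $\|\gamma_j'(t)\|_*\le1$ for $j>m$ and $t\in G_j$. Lemma 10(i) gives
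$$\|\gamma_j(t)-\gamma_j(s)\|_*\le K\qquad(j>m,\ s,t\in G_j). \tag{7}$$
It also gives $|\partial_iD|\le K$ on $\mathcal G$.

*Step 2: small shifts are masked.* Replace the coordinates of $x^*$ by $U_1,\dots,U_m$ one at a time, applying Lemma 10(ii) each time. This shows that
$$\mathbb P\big(U_J\in\mathcal G,\ |D(U_J)|<c^m\big)\le m\eta .$$
Let $\zeta$ denote clipping to $[0,1]$, and define the cutoff
$$\chi(x)=\zeta\big(2c^{-m}|D(x)|-1\big)\prod_{j\le m}\zeta\big(\operatorname{dist}(x_j,\mathbb R\setminus G_j)/\eta\big).$$
Then $\mathbb P(\chi(U_J)\ne1)=O(m^2\eta)$. The function $\chi/D$, extended by zero, is Lipschitz with a constant $K_1$ depending only on $m,p,\eta$.

Let $\varphi:\mathbb R^m\to[-1,1]$ be smooth. We use Cramer's rule and integrate by parts, noting that $D_i(x;z)$ does not depend on $x_i$:
$$\begin{aligned}\frac d{ds}\int\chi\,\varphi(\Phi+sz)\,dx&=\sum_i\int\frac{\chi}{D}\,D_i\;\partial_i\big[\varphi(\Phi+sz)\big]dx\\&=-\sum_i\int D_i\;\partial_i\Big(\frac\chi D\Big)\varphi(\Phi+sz)\,dx .\end{aligned}$$
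The absolute value is at most $mK_1\|z\|_*$. Put $\tau=\eta/(mK_1)$. Whenever $\|z\|_*\le\tau$, the laws of $\Phi(U_J)$ and $\Phi(U_J)+z$ are therefore within $O(m^2\eta)$ in total variation.

*Step 3: rounding the other coordinates.* Fix points $s_j\in G_j$. Call an index $j>m$ *good* if $U_j\in G_j$, and *bad* otherwise. Write
$$Y=\Phi(U_J)+Z+\Psi,\qquad Z=\sum_{j\text{ good}}\big(\gamma_j(U_j)-\gamma_j(s_j)\big),$$
where $\Psi$ depends only on the bad indices and their values. By (7), $\|Z\|_*\le Kn$. Round $Z$ to a point $T$ of a fixed $\tau$-net of this ball, with at most $N_0=(1+2Kn/\tau)^m$ points, and set $Y^*=\Phi(U_J)+T+\Psi$.

Apply Step 2 conditionally on $U_{J^c}$. Replacing $Y$ by $Y^*$ changes $\mathbb E\sum_{j>m}U_jH_j(Y)$ by $O(m^2\eta n)$. The bad indices then contribute $O(m\eta n)$ in expectation.

Now condition on $U_J$, the bad indices and their values. The good coordinates are independent and uniform on their sets $G_j$, with means $O(m\eta)$. The vector $H(Y^*)$ belongs to a fixed list of at most $N_0$ vectors. Hoeffding's inequality and a union bound over this list bound the expected contribution of the good indices by $O(m\eta n+\sqrt{n\log(2N_0)})$.

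The indices in $J$ contribute at most $m$. Altogether,
$$\mathbb E\langle U,H(Y)\rangle\le m+O(m^2\eta n)+O\big(\sqrt{n\log(2N_0)}\big).$$
Divide by $n$, let $n\to\infty$, and then let $\eta\to0$. This proves (6). ∎

## 6 An Example: Digital Images

On a discrete grid one neuron per threshold is enough, and the minimum width can be found exactly.

**Theorem 11 (Width on Quantized Inputs).** *Let $q\ge3$. AdderNets of width $q-1$ represent every function on $\{0,\dots,q-1\}^d$. If $2^d>(d+1)^{q-2}$, no smaller width does.*

*Proof.* For $1\le i\le q-1$, put $t_i=i-\frac12$ and $W_{ij}=t_i-\delta_{ij}$, where the $\delta_{ij}$ are distinct members of $\{3^{-2},3^{-3},\dots\}$. One second-layer neuron computes
$$\sum_i\|x-W_i\|_1=\sum_{i,j}|x_j-t_i|+\sum_{i,j}\delta_{ij}\operatorname{sgn}(x_j-t_i).$$
The first sum on the right lies in $\frac12\mathbb Z$. The second has absolute value below $1/4$ and determines all the signs. The total is therefore injective on the grid, and Lemma 3(a) applies.

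Conversely, suppose that the first layer has $m\le q-2$ neurons. For each $j$, some interval $(a_j,a_j+1)$ with $a_j\in\{0,\dots,q-2\}$ contains no $W_{ij}$. On the $2^d$ points of $\prod_j\{a_j,a_j+1\}$, each distance $\|x-W_i\|_1$ takes at most $d+1$ values. Two of these points must then have the same first-layer output. ∎

For $32\times32$ eight-bit color images, $q=256$ and $d=3072$. Since $3073^{254}<2^{3048}<2^{3072}$, the minimum width is exactly 255. Traditional ReLU networks need only width two here, by applying the maps of Lemma 3(a) to $\sum_jq^jx_j$. The comparison between the two models is thus reversed on discrete data.

## 7 Conclusion

For $L^2$ approximation of 1-Lipschitz functions on the unit cube, the width $2(d+5)$ can be replaced by about $1/(\sqrt3\,\epsilon)$. No bound valid in all dimensions is smaller by more than three neurons. A pair of nearly equal templates reads one threshold in every coordinate at once, and Lemma 8 shows that this rate cannot be improved in high dimension. Neither affine layers nor $\ell_p$ layers with $1<p\le2$ have this ability.

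Our construction carries a code with up to $md/2$ ternary digits, and its depth bound grows quickly with $m$. The best trade-off between width, depth and numerical precision remains open.
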